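# Lifting the Partition Function Using k-Locality: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifted inference algorithms merge the variables that the $k$-dimensional Weisfeiler-Lehman algorithm ($k$-WL) cannot tell apart. This is known to preserve the value of LP relaxations. We ask when it also preserves the true partition function $Z$, and answer the question for every finite family of factor types with arbitrary unary potentials. If the basic MAP LP is tight for the family, then $k$-WL determines $\log Z$ to within $\varepsilon$ per variable, for a $k$ that depends only on the family and on $\varepsilon$. This holds on all graphs, at all temperatures and in all fields. For every other family, the dimension must be linear in the number of variables. The positive case includes ferromagnetic Ising models with mixed fields, and extends to hard constraints such as independent sets in bipartite graphs. It rests on a structure theorem: every attractive model of bounded arity is within KL divergence $\varepsilon n$ of a sampler in which each variable reads a bounded number of random bits. Finding such a sampler is a $k$-local MAP LP. For attractive Markov logic networks, with evidence of any arity, it suffices to run WL on the domain graph.

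## 1 Introduction

Lifted inference works with two kinds of symmetry. Automorphisms of a model are symmetries of its distribution [1]. The fractional symmetries found by color passing are cheaper and more plentiful, but they are justified only relative to an approximate algorithm, such as belief propagation [2]. Mladenov, Globerson and Kersting [3] arranged both kinds in one hierarchy. Using the $k$-local LPs of Atserias and Maneva [4], they showed that WL of a suitable dimension lifts each Sherali-Adams relaxation of MAP. They closed by suggesting that locality reaches beyond LPs.

We take up this suggestion for the distribution itself. Do fractional symmetries of bounded order determine the true partition function and the true marginals, up to a small error?

For MAP, the corresponding question is settled. Dawar and Wang [5] showed that the optimum is determined by WL of bounded dimension exactly for the families on which the basic LP is tight. The main example is the family of attractive models. Summation over these models appears to be much harder than maximization. With fields of both signs, approximating $Z$ is as hard as counting independent sets in bipartite graphs [6], a problem for which Liu and Yin [7] recently gave a randomized $\exp(\tilde O(n^{1/3}))$ time algorithm. Even a polynomial algorithm would not answer our question, since WL fails on tractable problems such as linear equations modulo 2 [8, 9].

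Small substructures are known to determine $\frac1n\log Z$ in several special regimes. These include ferromagnets in a uniform field on tree-like graphs [10], homogeneous ferromagnetic two-state models on regular graphs [11], and Ising models under a spectral high temperature condition [12]. Sherali-Adams relaxations approximate $\log Z$ with an error that grows with the Frobenius norm of the couplings [13]. For general attractive models the Bethe approximation is a lower bound [14], but it can be off by a constant per variable. These results do not cover general relational models, whose degrees grow with the domain and whose evidence is arbitrary.

Our main result removes all restrictions on the graph and the parameters. For every attractive model of bounded arity, an explicit $k$-local LP computes $\log Z$ to within $\varepsilon n$, where $k$ depends only on $\varepsilon$ and the arity (Section 3.2). The lifted solution also approximates the marginals, away from sharp phase transitions. Combined with the classification of Kolmogorov and Živný [15, 16] and the gap instances of Atserias and Dawar [9], this gives a dichotomy over all finite state spaces: *the partition function is approximately liftable if and only if the MAP LP is tight* (Section 3.3). The negative half is a short deduction from those works. The new content is the positive half.

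The proof starts from a variant of the sequential perturb-and-MAP identity of Hazan and Jaakkola [17], which writes $\log Z$ as an optimum over samplers. We then show that some nearly optimal sampler has bounded fan-in. This step uses Friedgut's junta theorem [18] and a regularity lemma inspired by the pinning technique [19, 20]. The regularity lemma is what makes the bound independent of degrees and weights.

## 2 Background

Logarithms are natural, $H$ is entropy, and $h$ is the binary entropy function. We use the elementary bounds
$$h(p)\le p\log(e/p)\le2\sqrt p,\qquad |h(p)-h(q)|\le h(|p-q|),\qquad h(p)\le Kp+e^{-K}.$$

### 2.1 Attractive MRFs and the MAP LP

A model $G$ of arity $r\ge2$ has a set $V$ of $n$ variables, a finite state space $Q$, and a table $\theta_a:Q^r\to\mathbb R\cup\{-\infty\}$ for each $a\in V^r$. Smaller factors are placed on tuples with repeated entries, and absent factors are zero. We write
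$$F(x)=\sum_a\theta_a(x_a),\qquad Z=\sum_xe^{F(x)},\qquad \mu(x)=e^{F(x)}/Z,$$
and assume $Z>0$.

The *MAP LP* has a distribution $b_i$ on $Q$ for each variable and a distribution $b_a$ on $Q^r$ for each tuple. The $c$-th marginal of $b_a$ must equal $b_{a_c}$. The objective is $\sum_a\langle\theta_a,b_a\rangle$, with $0\cdot(-\infty)=0$.

Unless stated otherwise, $Q=\{0,1\}$. A model is *attractive* if every table is supermodular:
$$\theta_a(y\wedge z)+\theta_a(y\vee z)\ge\theta_a(y)+\theta_a(z).$$
This allows arbitrary unary potentials, nonnegative Ising couplings and hard implications. If $\theta$ is supermodular and $b$ is a distribution on $\{0,1\}^r$ with mean vector $y$, then [21]
$$\langle\theta,b\rangle\le\int_0^1\theta\big(\mathbf 1[y_1\ge\lambda],\dots,\mathbf 1[y_r\ge\lambda]\big)\,d\lambda. \tag{1}$$
Summing over tuples shows that the MAP LP of an attractive model is *tight*, meaning that its value is $\max F$.

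### 2.2 Correlation and Influence

A *sublattice* is a subset of $\{0,1\}^V$ closed under $\wedge$ and $\vee$. The support of an attractive model is a sublattice. Let $\nu$ be $\mu$ conditioned on a sublattice of positive mass. Then $\nu$ is log-supermodular, so the four functions theorem [22] gives
$$\nu(A)\,\nu(B)\le\nu(A\wedge B)\,\nu(A\vee B) \tag{2}$$
for all events $A,B$. Here $A\wedge B=\{x\wedge y:x\in A,\ y\in B\}$, and similarly for $\vee$.

Suppose $E,E'$ have positive mass, $E\wedge E'\subseteq E$ and $E\vee E'\subseteq E'$. Applying (2) to $E\cap\{x_l=1\}$ and $E'\cap\{x_l=0\}$ gives
$$\nu(x_l=1\mid E)\le\nu(x_l=1\mid E'). \tag{3}$$
In particular, all covariances $C_{ij}=\mathrm{Cov}_\nu(x_i,x_j)$ are nonnegative.

The *total influence* of a Boolean function of uniform bits is the sum, over the bits, of the probability that flipping the bit changes the value. Friedgut's theorem [18] says that if the total influence is at most $I$, where $I\ge1$, then the function agrees with probability at least $1-\eta$ with a function of $2^{O(I/\eta)}$ bits.

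### 2.3 Color Passing and Local LPs

We run $k$-WL on $V^k$ as in [3, 8], with $k\ge r$. The initial color of a tuple records which entries are equal and the table of every $r$-tuple formed from its entries. Shorter tuples are colored by repeating their last entry. We write $G\equiv_kG'$ if every stable color occurs equally often in the two models.

Two tuples have the same stable color exactly when they satisfy the same formulas of counting logic with $k+1$ variables [8]. We use the following standard consequences, which hold within one model and across two.

- **(W1)** The color of a tuple determines the color of any tuple obtained by deleting, repeating or permuting entries.
- **(W2)** Two tuples of the same color have equally many extensions of each color, up to length $k$.
- **(W3)** Suppose a model is built from a colored structure, with each variable named by a tag and at most $d$ elements. Suppose the names and tables are defined by counting formulas with at most $v$ further variables. Then the $(d(k+1)+v)$-WL colors of the structure determine the $k$-WL colors of the model, and equivalent structures give equivalent models. This follows by substituting the definitions, as in [9, Lemma 1].

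We call an LP *$k$-local* if it has the following form, a variant of the definition in [3, 4] that allows several variables per tuple. Its variables are boundedly many nonnegative functions on powers $V^j$ with $j\le k$. Its constraints are fixed linear equations between constants and functions obtained from these by summing out, permuting or adding dummy arguments, never exceeding $k$ arguments. Each objective coefficient depends only on the function and the initial color of the tuple.

## 3 Lifting the Partition Function

Fix $\varepsilon\in(0,1]$. Put $\delta=\varepsilon/11$ and $K=\lceil\log(1/\delta)\rceil$, and let $M$ be the power of two in $[\delta^{-3},2\delta^{-3})$.

### 3.1 Local Samplers

Give each site $i\in V$ an independent uniform seed $\omega_i=(\tau_i,\sigma_i)$ from $\Omega=\{1,\dots,M\}^2$. Think of $\tau_i$ as the round in which $i$ is sampled, and of $\sigma_i$ as its coin. Define
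$$\xi_i=M\left[h\!\left(\tfrac{\sigma_i}{M}\right)-h\!\left(\tfrac{\sigma_i-1}{M}\right)\right].$$
Let $\sigma'$ be an independent copy of $\sigma$. Obtain $\omega^{(i)}$ from $\omega$ by replacing $\sigma_j$ with $\sigma'_j$ for every $j\ne i$ with $\tau_j\ge\tau_i$.

**Definition 1** *A sampler is a map $X:\Omega^V\to\{0,1\}^V$. It has fan-in $J$ if each $X_i$ depends on the seeds of at most $J$ sites. Its score is*
$$S(X)=\mathbb E\,F(X)+\sum_is_i(X_i),\qquad s_i(f)=\mathbb E[\xi_if(\omega)]-K\,\mathbb E\big|f(\omega)-f(\omega^{(i)})\big|.$$

The first term of $s_i$ rewards a variable for following its own coin. The second charges it for reading other coins from the same or later rounds. Together they certify entropy.

**Lemma 2** *Every sampler satisfies $H(X)\ge\sum_is_i(X_i)-\delta n$. Hence $S(X)\le\log Z+\delta n$.*

**Proof** See Appendix (A). □

The next theorem is the core of the paper.

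**Theorem 1** *There is an integer $J=2^{(2/\varepsilon)^{O(r^2)}}$ such that every attractive model of arity $r$ has a sampler $X$ of fan-in $J$ with*
$$S(X)\ge\log Z-10\delta n.$$
*In particular, $\mathrm{KL}(\mathrm{law}(X)\,\|\,\mu)\le\varepsilon n$.*

**Proof** See Appendices (B) and (C). □

Since the divergence is finite, this sampler never violates a hard constraint.

### 3.2 Lifting Attractive Models by k-WL

Choosing a sampler of fan-in $J$ is itself a MAP problem. A *label* is a pair $\ell=(u,g)$ with $u\in V^J$ and $g:\Omega^J\to\{0,1\}$. It stands for the function $f_\ell(\omega)=g(\omega_{u_1},\dots,\omega_{u_J})$. The *sampler LP* is the MAP LP of this labeling problem:
$$\Lambda(G)=\max_b\ \sum_{i,\ell}b_i(\ell)\,s_i(f_\ell)+\sum_{a,\ell_1,\dots,\ell_r}b_a(\ell_1,\dots,\ell_r)\;\mathbb E\,\theta_a\big(f_{\ell_1}(\omega),\dots,f_{\ell_r}(\omega)\big). \tag{4}$$
Here $b_i$ and $b_a$ are distributions, and the $c$-th marginal of $b_a$ is $b_{a_c}$.

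**Theorem 2** *Let $k=r(J+1)$, and let $G$ be attractive of arity $r$.*

**(A)** $\log Z-10\delta n\le\Lambda(G)\le\log Z+\delta n$.

**(B)** *The sampler LP is $k$-local, and it has an optimum that is constant on the $k$-WL color classes.*

**(C)** *If $G\equiv_kG'$, then $|\log Z(G)-\log Z(G')|\le\varepsilon n$.*

**Proof** See Appendix (D). □

This yields Algorithm 1. The number of variables in its LP is at most the number of colors times a constant depending on $\varepsilon$ and $r$.

> **Algorithm 1: Lifted marginal inference for attractive models**
>
> 1. Run $k$-WL on $G$.
> 2. In (4), merge the variables that have the same truth tables $g$ and index tuples of the same color.
> 3. Solve the reduced LP.
> 4. Return its value and the estimates $\hat p_i=\sum_\ell b_i(\ell)\,\mathbb Ef_\ell$.

The estimates $\hat p_i$ depend only on the color of $i$. To compare them with the true marginals $p_i=\mu(x_i=1)$, let $\varphi(t)$ be the expected number of ones after adding the uniform field $t\sum_ix_i$ to $F$.

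**Theorem 3** *For every attractive model and every $t>0$,*
$$\sum_i|\hat p_i-p_i|\le\frac{\varepsilon n}{t}+\varphi(t)-\varphi(-t).$$
*Consequently, for all $u\in\mathbb R$ outside a set of Lebesgue measure at most $2\varepsilon^{1/4}$, Algorithm 1 computes the marginals of the model with added uniform field $u$ to average error $2\varepsilon^{1/4}$.*

**Proof** See Appendix (E). □

### 3.3 Which Families Can Be Lifted

Let $Q$ be any finite state space, and let $\Gamma$ be a finite set of rational-valued functions on powers of $Q$. In a *$\Gamma$-model*, $F$ is a sum of arbitrary real unary potentials and nonnegative multiples of functions from $\Gamma$ applied to tuples of variables.

**Theorem 4** *The following are equivalent.*

**(A)** *The MAP LP is tight on all $\Gamma$-models.*

**(B)** *Some linear order on $Q$ makes every function in $\Gamma$ supermodular.*

**(C)** *For every $\varepsilon>0$ there is a $k$ such that all $\Gamma$-models with $G\equiv_kG'$ satisfy $|\log Z(G)-\log Z(G')|\le\varepsilon n$.*

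*If these fail, there are $c>0$ and, for arbitrarily large $n$, $\Gamma$-models $G\equiv_{\lfloor cn\rfloor}G'$ with $|\log Z(G)-\log Z(G')|\ge n$. Both are sums of $O(n)$ terms with bounded weights.*

**Proof** See Appendix (F). □

### 3.4 Lifting Relational Models

Consider a Markov logic network (MLN) whose predicates have arity at most $d$, and whose constant-free formulas have at most $r$ atoms and $v$ logical variables. As in [3], its *domain graph* consists of the domain elements, with tuples colored by the evidence. Call the MLN *attractive given the evidence* if every weighted ground formula is supermodular in its unobserved atoms. With nonnegative weights, the running example of [3] qualifies. So does $\mathtt{fr}(X,Y)\wedge\mathtt{sm}(X)\Rightarrow\mathtt{sm}(Y)$ when friendships are observed.

**Theorem 5** *For such an MLN, $(d(k+1)+v)$-WL on the domain graph lifts the sampler LP and determines $\log Z$ to within $\varepsilon$ per unobserved ground atom. If all evidence is unary, the number of lifted variables is bounded independently of the domain size.*

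**Proof** A ground atom is named by a predicate and at most $d$ elements. The table on a tuple of unobserved atoms is determined by counting the groundings of each formula, with each evidence pattern, that produce this tuple. The constant contributed by fully observed groundings is determined in the same way. Now apply (W3) and Theorem 2. With unary evidence, the color of a tuple depends only on its equalities and the evidence on its entries. □

## 4 Illustration

**Bipartite independent sets.** Complementing the variables on one side of a bipartite graph turns the independence constraints into implications, so the model is attractive. Also $\log Z\ge\frac n2\log2$. Hence, if $k$-WL does not distinguish two bipartite graphs with colored sides, the logarithms of their numbers of independent sets agree within a factor $1+3\varepsilon$. No degree bound is needed.

**The dimension must grow as $\varepsilon\to0$.** Apply the construction of Appendix (F) to $\Gamma=\{-yy'\}$. It gives equivalent models on $n=O(k)$ variables, with integer-valued objectives $F,F'$ of magnitude $O(n)$ and different maxima. For $w\ge1$, the weights $w^{-F}$ and $w^{-F'}$ define equivalent *attractive* models.

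The difference of their partition functions is a nonzero integer Laurent polynomial in $w$, with exponents of size $O(n)$. By Chebyshev's bound, a nonzero integer polynomial of degree $m$ reaches absolute value $4^{-m}$ on $[1,2]$. Both partition functions are at most $e^{O(n)}$ there. So for some $w$ their logarithms differ by at least $e^{-O(k)}n$, and disjoint copies give the same gap per variable at arbitrarily large sizes. Thus Theorem 2(C) requires $k=\Omega(\log(1/\varepsilon))$, and it fails for $\varepsilon=0$.

**Theorem 3 needs its exceptional fields.** Take the pair just constructed, normalized so that the all-zero state has weight one, and say $Z>Z'$. Join $m$ copies of the first model to a hub $y$ by the constraints $x_i\le y$, and give the hub the field $-\frac m2\log(ZZ')$. Do the same for the second model. The results are equivalent, but the odds of $y=1$ are $(Z/Z')^{m/2}$ in one and $(Z'/Z)^{m/2}$ in the other. As $m$ grows, the average marginal stays positive in the first and tends to zero in the second.

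## 5 Conclusions

With arbitrary unary potentials allowed, fractional symmetries of bounded order approximately determine the free energy of a family exactly when its MAP LP is tight. In that case approximate marginal inference is itself a $k$-local MAP LP, and can be lifted in the manner of [3].

The result is structural. The error is $\varepsilon n$, and our value of $k$ is far too large for practical use. For fixed arity, the optimal dimension lies between $\Omega(\log(1/\varepsilon))$ and $2^{\mathrm{poly}(1/\varepsilon)}$. We leave this gap open.

## 6 Appendix

### (A) Proof of Lemma 2

Put $Y_i=X_i(\omega^{(i)})$. Order $V$ by $\tau$, breaking ties by a fixed order, and write $<i$ for the sites that precede $i$. Given $(\tau,\sigma')$, each $Y_i$ is a function of $\sigma_i$ and $\sigma_{<i}$. The chain rule, applied for each $\tau$, gives
$$H(Y)\ge\sum_iH(Y_i\mid\sigma_{<i},\tau,\sigma').$$
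Under this conditioning, $Y_i$ indicates that $\sigma_i$ lies in some set of size $m$. Since $h$ is concave, $\xi_i$ decreases in $\sigma_i$. The conditional mean of $\xi_iY_i$ is therefore at most $h(m/M)$, which is the conditional entropy of $Y_i$.

The vector $\omega^{(i)}$ has the same law and the same $i$-th entry as $\omega$. Hence $H(Y)\ge\sum_i\mathbb E[\xi_iY_i]=\sum_i\mathbb E[\xi_iX_i]$. With $e_i=\Pr(X_i\ne Y_i)$, we also have
$$H(Y)\le H(X)+\sum_ih(e_i)\le H(X)+K\sum_ie_i+\delta n.$$
This proves the first claim. The second follows from $\mathbb EF(X)+H(X)\le\log Z$. □

### (B) A Regularity Lemma

For a nonempty sublattice $L$ of the support of $\mu$, let $Z(L)=\sum_{x\in L}e^{F(x)}$. Call $i$ *free* if $x_i$ is not constant on $L$. For free $i,j$, write $i\preceq j$ if $x_i\le x_j$ throughout $L$. Set
$$D=\lceil16\delta^{-5}\rceil,\qquad\kappa=\frac{\delta^2}{16D^2}.$$

**Lemma 3** *Every attractive model has a sublattice $L$ with $\log Z(L)\ge\log Z-4\delta n$ such that $\nu=\mu(\cdot\mid L)$ satisfies the following.*

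1. *$\sum_jC_{ij}\le1/\delta$ for every $i$.*
2. *Each free $i$ is comparable under $\preceq$ to at most $D$ free sites, including itself.*
3. *Let $|T|\le r$, and let $z\in\{0,1\}^T$ respect the constant coordinates and the relation $\preceq$. Then $\nu(x_T=z)\ge\kappa^{r^2}$.*

**Proof** Consider pairs $(L,P)$, where $P$ is a set of ordered pairs $(i,j)$ of distinct free sites with $i\preceq j$, and each site lies in at most $2D$ pairs of $P$. Let $f(L)$ be the number of free sites, and write $|x|=\sum_ix_i$. Choose $(L,P)$ to maximize
$$\Psi(L,P)=\log Z(L)+\Big[\frac{\delta}{2D}|P|-2\delta f(L)\Big]-\delta^2\,\mathrm{Var}_{\mu(\cdot\mid L)}|x|.$$

*The mass of $L$.* Since $|P|\le Df(L)$, we have $\log Z(L)\ge\Psi(L,P)$. To bound the maximum from below, draw $x\sim\mu$ and $t=\lfloor\delta n\rfloor$ independent uniform sites. Let $L'$ be the part of the support that agrees with $x$ on those sites. The revealed values have entropy at most $t\log 2$, so $\mathbb E\log Z(L')\ge\log Z-\delta n$.

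If $t\ge1$, then $n/t$ times the sum of the revealed values estimates $|x|$ with mean square error at most $n^2/(4t)$. If $t=0$, the variance of $|x|$ is at most $n^2/4$. As $\max(t,1)\ge\delta n/2$, the expected variance on $L'$ is at most $n/(2\delta)$. Therefore
$$\mathbb E\,\Psi(L',\emptyset)\ge\log Z-\delta n-2\delta n-\delta n/2\ge\log Z-4\delta n.$$

*Splitting.* Suppose $L$ is partitioned into two nonempty sublattices of $\nu$-masses $p$ and $1-p$, and we pass to one of them with these probabilities. On average, $\log Z(L)$ drops by $h(p)$, and the variance of $|x|$ drops by the variance of its conditional mean. If some sites cease to be free in a part, delete their pairs from $P$. Each such site gains $2\delta$ and loses at most $\delta$, so the bracket in $\Psi$ rises by at least $\delta$.

*Properties 1 and 2.* Split on the value of a free $x_i$, and let $p_i=\nu(x_i=1)$. Maximality gives
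$$0\ge-h(p_i)+\delta+\delta^2\,\frac{\big(\sum_jC_{ij}\big)^2}{p_i(1-p_i)}.$$
This implies property 1, which is trivial for constant sites. It also gives $h(p_i)\ge\delta$, so
$$\min(p_i,1-p_i)\ge\delta^2/4\ge\kappa. \tag{5}$$
If $i\preceq j$, then $C_{ij}=p_i(1-p_j)\ge\delta^4/16$. All covariances are nonnegative, so property 2 follows from property 1. In particular, every site lies in at most $2(D-1)$ pairs of $P$.

*Property 3.* Let $i,j$ be free with $i\not\preceq j$. The event $A_{ij}=\{x_i=1,x_j=0\}$ and its complement $\{x_i\le x_j\}$ split $L$ into two nonempty sublattices. In the first, $i$ becomes constant. In the second, either some site becomes constant, or we may add the new pair $(i,j)$ to $P$. So the bracket rises by at least $\delta/(2D)$ in both parts. Maximality gives $h(\nu(A_{ij}))\ge\delta/(2D)$, and hence $\nu(A_{ij})\ge\kappa$.

Let $T_1$ and $T_0$ be the free sites of $T$ where $z$ equals $1$ and $0$, and suppose both sets are nonempty. Since $z$ respects $\preceq$, we have $i\not\preceq j$ for all $i\in T_1$ and $j\in T_0$. By (2), both $A\wedge B$ and $A\vee B$ have mass at least $\nu(A)\nu(B)$. Thus
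$$\nu\Big(\bigvee_{i\in T_1}\bigwedge_{j\in T_0}A_{ij}\Big)\ge\kappa^{|T_1||T_0|}\ge\kappa^{r^2},$$
and every point of $L$ in this event has $x_T=z$. If $T_0$ or $T_1$ is empty, argue in the same way with the events $\{x_i=1\}$ or $\{x_j=0\}$, using (5). □

### (C) Proof of Theorem 1

Take $L$ and $\nu$ from Lemma 3. We build an exact sampler for $\nu$, cut down its fan-in, and bound the loss in score.

*Step 1: an exact sampler.* Let the $\rho_j$ be independent and uniform on $(0,1)$, and put $U_j=(\sigma_j-\rho_j)/M$. The $U_j$ are independent and uniform. Order the sites as in (A), and define recursively
$$X_l=\mathbf 1\big[U_l\le q_l\big],\qquad q_l=\nu(x_l=1\mid x_{<l}=X_{<l}).$$
For every fixed $\tau$, the vector $X$ has law $\nu$. For every fixed $\rho$, it is a sampler in the sense of Definition 1. Until the last step, expectations also average over $\rho$.

*Step 2: influences are bounded by covariances.* We claim that for each $j$ there is a random vector $W^j$ that does not depend on $(\tau_j,U_j)$ and satisfies
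$$\Pr(X_i\ne W^j_i\mid\tau)\le2C_{ij}\qquad\text{for all }i\text{ and }\tau. \tag{6}$$

If $j$ is constant, take $W^j=X$. Otherwise, for $b\in\{0,1\}$, let $X^b$ be the same recursion run for $\nu(\cdot\mid x_j=b)$, with the same order and the same $U$. Under that measure $x_j$ is constant, so $X^b$ depends on neither $\tau_j$ nor $U_j$.

Induction along the order gives $X^0\le X\le X^1$. For the upper bound, apply (3) with $E=\{x_{<l}=X_{<l}\}$ and $E'=\{x_{<l}=X^1_{<l},\ x_j=1\}$. The lower bound is symmetric. Probabilities of disagreement are therefore differences of means. With $p_j=\nu(x_j=1)$,
$$\Pr(X_i\ne X^1_i\mid\tau)=\frac{C_{ij}}{p_j},\qquad\Pr(X_i\ne X^0_i\mid\tau)=\frac{C_{ij}}{1-p_j}.$$
Taking $W^j=X^b$ for the more likely value $b$ of $x_j$ proves (6).

It follows that any modification of seed $j$ that preserves the joint law changes $X_i$ with probability at most $4C_{ij}$. If only $\sigma_j$ is resampled, this also holds conditionally on $\tau$.

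*Step 3: the entropy score of $X$.* Let $h_M$ be the piecewise linear interpolant of $h$ at the multiples of $1/M$. Then $\xi_i=h_M'(U_i)$, and $U_i$ is independent of $q_i$. So $\mathbb E[\xi_iX_i]=\mathbb Eh_M(q_i)$. Also $h-h_M\le h(1/M)\le\delta$, and $\sum_i\mathbb Eh(q_i)=H(\nu)$ by the chain rule.

The variable $X_i$ ignores coins from later rounds. Resample the other coins of round $\tau_i$ one at a time. A site $j\ne i$ falls in that round with probability $1/M$. By Step 2 and property 1, the penalty in $s_i$ is at most $4K/(\delta M)\le2\delta$. Hence
$$\sum_i\mathbb E_\rho\,s_i(X_i)\ge H(\nu)-3\delta n. \tag{7}$$

*Step 4: bounded fan-in.* Each seed consists of $2\log_2M$ uniform bits. By Step 2, the total influence of $\omega\mapsto X_i(\omega,\rho)$ has mean over $\rho$ at most $I=8\delta^{-1}\log_2M$. Put
$$\eta=\frac{\delta\kappa^{r^2}}{2rD}.$$
By Markov's inequality, the influence is at most $I/\eta$ outside a set of $\rho$ of measure $\eta$. In that case Friedgut's theorem gives a function $g_i(\cdot,\rho)$ of $J_0=2^{O(I/\eta^2)}$ bits with error at most $\eta$. For the remaining $\rho$, set $g_i=0$. Then $\Pr(g_i\ne X_i)\le2\eta$.

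The $g_i$ may violate hard constraints, so we repair them. For constant $j$, let $\tilde X_j$ be that constant. For free $j$, let
$$\tilde X_j=\max_{i\preceq j}g_i.$$
The relation $\preceq$ is transitive, so $\tilde X$ always respects it. By property 2, $\tilde X(\cdot,\rho)$ has fan-in $J=DJ_0=2^{(2/\varepsilon)^{O(r^2)}}$. Since $X\in L$, we have $X_j=\max_{i\preceq j}X_i$, and so
$$\Pr(\tilde X_j\ne X_j)\le2D\eta. \tag{8}$$
As $|\xi_i|\le Mh(1/M)\le1+\log M$, replacing $X_i$ by $\tilde X_i$ lowers $\mathbb E_\rho s_i$ by at most $(1+\log M+2K)\,2D\eta\le\delta$. With (7), this gives
$$\sum_i\mathbb E_\rho\,s_i(\tilde X_i)\ge H(\nu)-4\delta n. \tag{9}$$

*Step 5: the energy of $\tilde X$.* Weights and degrees are unbounded, so (8) alone says nothing about $F(\tilde X)$. We use the tightness of the MAP LP instead.

Let $\nu_a$ and $\tilde\nu_a$ be the laws of $X_a$ and $\tilde X_a$. By (8), they differ by at most $2rD\eta=\delta\kappa^{r^2}$ at each point. By property 3, every point in the support of $\tilde\nu_a$ has $\nu_a$-mass at least $\kappa^{r^2}$. Hence $\tilde\nu_a\le(1+\delta)\nu_a$, and
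$$b_a=\frac{(1+\delta)\nu_a-\tilde\nu_a}{\delta}$$
is a probability distribution supported where $\theta_a$ is finite. The $b_a$ have consistent single-site marginals, because the $\nu_a$ and the $\tilde\nu_a$ do. So they are feasible for the MAP LP, and tightness gives
$$(1+\delta)\,\mathbb E_\nu F-\mathbb EF(\tilde X)\le\delta\max F\le\delta\log Z.$$
Moreover, $\mathbb E_\nu F=\log Z(L)-H(\nu)\ge\log Z-2n$. Therefore
$$\mathbb EF(\tilde X)\ge\mathbb E_\nu F-2\delta n. \tag{10}$$

*Step 6: conclusion.* Adding (9) and (10) gives
$$\mathbb E_\rho\,S(\tilde X)\ge\log Z(L)-6\delta n\ge\log Z-10\delta n.$$
Fix a $\rho$ that attains at least this score. The KL divergence of the resulting sampler from $\mu$ equals $\log Z-\mathbb EF(\tilde X)-H(\tilde X)$. By Lemma 2, this is at most $11\delta n=\varepsilon n$. □

### (D) Proof of Theorem 2

*Part (A).* The sampler of Theorem 1 is an integral solution of (4) whose value is its score. This gives the lower bound.

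For the upper bound, let $b$ be feasible. Define $y_i(\omega)=\sum_\ell b_i(\ell)f_\ell(\omega)$, and for $\lambda\in(0,1)$ define the sampler $X^\lambda_i=\mathbf 1[y_i\ge\lambda]$. For $y,y'\in[0,1]$ we have $\int_0^1|\mathbf 1[y\ge\lambda]-\mathbf 1[y'\ge\lambda]|\,d\lambda=|y-y'|$. Since $s_i$ is concave, it follows that
$$\int_0^1s_i(X_i^\lambda)\,d\lambda=s_i(y_i)\ge\sum_\ell b_i(\ell)\,s_i(f_\ell).$$
For fixed $\omega$, evaluating the labels turns $b_a$ into a distribution on $\{0,1\}^r$ with mean vector $y_a(\omega)$. By (1), the term of $a$ in (4) is at most $\int_0^1\mathbb E\,\theta_a(X^\lambda_a)\,d\lambda$. So the value of $b$ is at most $\int_0^1S(X^\lambda)\,d\lambda$, which is at most $\log Z+\delta n$ by Lemma 2.

*Parts (B) and (C).* Once the truth tables are fixed, $b_i(\ell)$ is a function on $V^{J+1}$, and $b_a(\ell_1,\dots,\ell_r)$ is a function on $V^k$. The normalization and marginal constraints have the form required in Section 2.3. The seeds are independent and identically distributed. So each objective coefficient depends only on the truth tables, the equalities among the indices, and $\theta_a$. The LP is therefore $k$-local.

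We finish with the averaging argument of [3, 4]. Let $G\equiv_kG'$. For a function $\phi$ on tuples of $G$ and a tuple $u'$ of $G'$, let $(\Pi\phi)(u')$ be the mean of $\phi$ over the tuples of $G$ with the color of $u'$.

By (W1) and (W2), deleting the last entry maps a color class $\mathcal C$ onto a color class $\mathcal C^-$. All fibers have size $|\mathcal C|/|\mathcal C^-|$, in both models. Hence $\Pi$ commutes with adding a dummy argument. It also commutes with summing out an argument: if $u'$ has the color of $\mathcal C^-$, then
$$\sum_{w'}(\Pi\phi)(u',w')=\sum_{\mathcal C\text{ over }\mathcal C^-}\frac{|\mathcal C|}{|\mathcal C^-|}\cdot\frac1{|\mathcal C|}\sum_{(u,w)\in\mathcal C}\phi(u,w)=\frac1{|\mathcal C^-|}\sum_{u\in\mathcal C^-}\sum_w\phi(u,w).$$
By (W1), it commutes with permutations of the arguments. It preserves constants and nonnegativity. Thus $\Pi$ maps feasible solutions of any $k$-local LP on $G$ to feasible solutions on $G'$. It preserves the objective, because coefficients are constant on classes and corresponding classes have equal sizes.

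Taking $G'=G$ proves (B). In general, applying the argument in both directions gives $\Lambda(G)=\Lambda(G')$, and (C) follows from (A). □

### (E) Proof of Theorem 3

Choose $\zeta\in\{\pm1\}^V$ with $\langle\zeta,\hat p-p\rangle=\sum_i|\hat p_i-p_i|$. For $w\in\mathbb R^V$, let $Z_w$ and $p(w)$ be the partition function and the marginals after adding $\langle w,x\rangle$ to $F$.

Evaluate the optimal $b$ in the sampler LP of the model with $w=t\zeta$. Its value there is $\Lambda(G)+t\langle\zeta,\hat p\rangle$. Theorem 2(A), applied to both models, gives
$$t\langle\zeta,\hat p\rangle\le\log Z_{t\zeta}-\log Z+\varepsilon n=\int_0^t\langle\zeta,p(s\zeta)\rangle\,ds+\varepsilon n.$$
Covariances are nonnegative, so $p(w)$ is monotone in $w$. Both $p(s\zeta)$ and $p$ therefore lie between $p(-t\mathbf 1)$ and $p(t\mathbf 1)$. The integrand is at most $\langle\zeta,p\rangle+\varphi(t)-\varphi(-t)$, which proves the first claim.

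The function $\varphi$ is nondecreasing with values in $[0,n]$, so $\int_{\mathbb R}(\varphi(u+t)-\varphi(u-t))\,du\le2tn$. Take $t=\sqrt\varepsilon$. The integrand then exceeds $\varepsilon^{1/4}n$ on a set of measure at most $2\varepsilon^{1/4}$, and the second claim follows. □

### (F) Proof of Theorem 4

*Suppose (B) holds.* Write $Q=\{0<\dots<q\}$, with $q\ge1$. Encode $x_i$ by the bits $\mathbf 1[x_i\ge s]$ for $s=1,\dots,q$. Extend each table by $-\infty$ on invalid encodings. Valid encodings form a sublattice, so this is an attractive model of arity $rq$ on $qn$ variables, with the same $Z$ and the same MAP value. Every MAP LP solution of the original model gives one of the encoded model with the same value, which proves (A). Theorem 2 with accuracy $\varepsilon/q$, together with (W3), proves (C).

*Suppose (B) fails.* We use two published results.

1. For a finite-valued language containing all unary functions, Kolmogorov and Živný [15] show that either it has a symmetric tournament pair multimorphism, or it expresses a binary function as in (11) below. The first alternative implies (B) by [16]. So there are states $\alpha\ne\beta$ and a $\Gamma$-model with two marked variables, whose maximum $\psi$ over the other variables satisfies
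$$\psi(\alpha,\alpha)+\psi(\beta,\beta)<\psi(\alpha,\beta)+\psi(\beta,\alpha). \tag{11}$$

2. Atserias and Dawar [9, Section 3] construct, for all large $N$, two systems of three-variable equations modulo 2, each with $\Theta(N)$ variables and $m=\Theta(N)$ equations. The systems are equivalent in counting logic with $\Omega(N)$ variables. The first is satisfiable, and no assignment satisfies more than $2m/3$ equations of the second.

Identify $\alpha,\beta$ with $0,1$, and suppress the other states by unary penalties. By (11), scaling $\psi$ and adding unary terms produces the interaction $-yy'$. A large multiple of $-(y+y'-1)^2$ then forces $y'=1-y$, so interactions of both signs are available. A conjunction of three literals equals $\max_{z\in\{0,1\}}z(l_1+l_2+l_3-2)$, and the indicator of an equation is a sum of four conjunctions.

We obtain a $\Gamma$-gadget of constant size with three terminals. When the terminals are Boolean, its maximum is the indicator of the equation. With large enough constant penalties, its maximum is at most zero otherwise.

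Replace every equation in the two systems by this gadget. The resulting models have $n=\Theta(m)$ variables and $O(n)$ terms of bounded weight. By (W3) with $d=3$, they are $\lfloor cn\rfloor$-WL equivalent for some $c>0$. Their MAP values are $m$ and at most $2m/3$.

The MAP LP is $r$-local, so by Appendix (D) it has the same value on both models. Thus (A) fails. Finally, multiply all weights by a constant $B$. Since $\max F\le\log Z\le\max F+n\log|Q|$, the two values of $\log Z$ differ by at least $Bm/3-n\log|Q|$. This is at least $n$ for a large enough constant $B$, so (C) fails in the stated strong form. □
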